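\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\mT}{^{\mathrm{T}}}
\newcommand{\uf}{u_{\mathrm{f}}}
\newcommand{\un}{u_{\mathrm{n}}}
\newcommand{\xn}{x_{\mathrm{n}}}
\newcommand{\An}{A_{\mathrm{n}}}
\newcommand{\Bn}{B_{\mathrm{n}}}
\newcommand{\Bi}{B_{\mathrm{i}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\lmax}{\overline{\lambda}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\head}[1]{\par\smallskip\textbf{#1}}
\newcommand{\prf}{\par\smallskip\textit{Proof.}\ }
\newcommand{\done}{\hfill$\blacksquare$\par\smallskip}

\begin{document}

\title{A Short Stability Proof for Symbiotic Control:\\ One Energy Balance and a Missing Transpose}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
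Symbiotic control, introduced by Yucelen, Sarsilmaz, and Yildirim, couples a fixed-gain controller with adaptive learning. This paper gives short, elementary proofs of the two main theorems of their 2024 preprint, in corrected form. We keep the uncompensated uncertainty as a single signal, so that the derivative of their energy function becomes a sum of four one-line identities. For parametric uncertainty, this gives boundedness and convergence for all positive gains without an invariance theorem. For nonparametric uncertainty with leakage, it gives an explicit bound for as long as the state stays in the approximation domain. Two corrections are involved. With several inputs, one matrix in the controller is transposed; without this change, we show that the parametric theorem is false. The nonparametric bound also needs the initial energy and two amended constants.
\end{abstract}

\section{Introduction}

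Fixed-gain control and adaptive learning deal with modeling errors in complementary ways. The former has transients that are easier to predict, but its stability guarantees usually depend on a bound on the uncertainty. The latter can do without such a bound, at the price of less predictable transients. The symbiotic controller of \cite{YSY} lets each of the two drive the other. Its main guarantees are \cite[Theorem 2]{YSY}, on boundedness and convergence under parametric uncertainty, and \cite[Theorem 3]{YSY}, on boundedness under nonparametric uncertainty.\footnote{All numbering, comparisons, and corrections refer to the March 2024 preprint. We have not examined the text of the later journal version.}

The analysis in \cite{YSY} first rewrites the fixed-gain law in terms of the unknown parameters. It then forms separate error systems for the two cases and substitutes them into the derivative of an energy function. The LaSalle--Yoshizawa theorem finishes the first proof, and a maximization over a compact set finishes the second.

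\subsection{Contribution and Relevant Literature}

We shorten this analysis by not making the substitution. The tracking error and the fixed-gain signal see the uncertainty only through one residual signal $v$. When $v$ is left unexpanded, the derivatives of the four parts of the energy take one line each, and their cross terms cancel on addition (Lemma 1). The parametric theorem then follows by integration (Theorem 1), and the nonparametric one from a scalar linear inequality (Theorem 2). The rewritten control law, the two error systems, the invariance theorem, and the compact set are no longer needed. The only background used is existence and continuation of solutions of differential equations.

The residual can also be eliminated by a linear change of variable. In the parametric case, this shows that the tracking error itself tends to zero even when the controller has a dead zone, where \cite{YSY} obtains only a weighted limit. It also quantifies the large-gain statement \cite[Theorem 1]{YSY} when the plant and its nominal model start together (Corollaries 1 and 2, the latter under a margin condition on the domain).

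Our statements depart from the printed ones in two ways. First, the estimate $\hat\Lambda$ in \cite[(27)]{YSY} is transposed, as the calculation in \cite[(38)]{YSY} requires. This changes nothing for one input. For two inputs, the printed parametric controller can have unbounded trajectories (Section \ref{ex:par}). Second, the nonparametric bound is amended as listed in Remark 3, since it fails as printed (Section \ref{ex:nonpar}). Neither theorem restricts the positive gains or the size of the unknown parameters.

The architecture, the energy function, and the use of Young's inequality in the nonparametric case are due to \cite{YSY}, which builds on \cite{YJ,GY,GYM}. The closest later analysis known to us is \cite{YYH}. It treats a linear disturbance problem with known control effectiveness under a gain condition, again by substitution and the LaSalle--Yoshizawa theorem. It already uses an exponential comparison estimate like the one in our Theorem 2. Adding the energy balances of interconnected parts is the classical passivity method \cite{Popov}; see \cite[Section IV-A]{Patil} for a recent account in adaptive control. The fact that a square-integrable signal with bounded derivative tends to zero, whose short proof we include, is Tao's variant of Barb\u{a}lat's lemma \cite{Tao,FW}. The change of variable in the corollaries is of the kind used for high-gain systems in \cite{KKO}.

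\subsection{Content and Notation}

Section \ref{sec:form} sets up the problem. Sections \ref{sec:par} and \ref{sec:nonpar} treat parametric and nonparametric uncertainty. Section \ref{sec:ex}, on which the proofs do not depend, justifies the corrections, and Section \ref{sec:con} concludes.

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\langle X,Y\rangle\triangleq\tr X\mT Y$, and $\|X\|_\F^2\triangleq\langle X,X\rangle$. The extreme eigenvalues of a symmetric matrix are $\lmin(\cdot)$ and $\lmax(\cdot)$. Time arguments are usually omitted.

\section{Problem Formulation and Preliminaries}\label{sec:form}

Following \cite{YSY}, consider the plant
\begin{equation}
\dot x=Ax+B\Lambda\bigl(u+\delta(x)\bigr),\quad x(0)=x_0,\label{plant}
\end{equation}
with $x\in\D\subseteq\IR^n$ and $u\in\IR^m$. The matrices $A$ and $B$ are known, $B$ has full column rank, and $\Lambda$ is unknown, diagonal, and positive definite. The uncertainty has the form
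\begin{equation}
\delta(x)=W_\delta\mT\sigma_\delta(x)+\epsilon(x),\quad x\in\D,\label{unc}
\end{equation}
where $W_\delta$ is unknown, $\sigma_\delta$ is known, and $\delta$ and $\sigma_\delta$ are locally Lipschitz. In the \emph{parametric} case, $\D=\IR^n$ and $\epsilon\equiv0$. In the \emph{nonparametric} case, $\D$ is compact and $\|\epsilon(x)\|\le\overline\epsilon$ on $\D$.

Let $r$ be a bounded continuous reference, and let $\un\triangleq-K_1x+K_2r$ with $\An\triangleq A-BK_1$ Hurwitz. Put $\Bn\triangleq BK_2$. The nominal state solves $\dot x_{\mathrm n}=\An\xn+\Bn r$ from an arbitrary initial value, so it is bounded. The tracking error is $e\triangleq x-\xn$. Given a symmetric positive-definite $R$, let $P$ be the positive-definite solution of $\An\mT P+P\An+R=0$.

\subsection{Preliminaries on the Residual Signal}

Set $\sigma\triangleq[\sigma_\delta\mT(x),\un\mT]\mT$ and $W\triangleq[W_\delta\mT,I-\Lambda^{-1}]\mT$. The control is
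\begin{equation}
u=\un+\uf-\hat W\mT\sigma,\label{control}
\end{equation}
where $\uf$ is the fixed-gain signal and $\hat W$ estimates $W$. Write $\tilde W\triangleq\hat W-W$. The residual is the difference between the input that the plant receives and the nominal input:
\begin{equation}
v\triangleq\Lambda(u+\delta)-\un=\Lambda\bigl(\uf-\tilde W\mT\sigma+\epsilon\bigr).\label{res}
\end{equation}
Thus $\dot x=\An x+\Bn r+Bv$, and
\begin{equation}
\dot e=\An e+Bv.\label{edot}
\end{equation}

\subsection{Preliminaries on the Composite Function}

Fix $0<a<b$ and $\rho\in[0,1)$. The composite function $\kappa$ of \cite{YSY} equals $\rho z$ on $[0,a]$ and $z$ on $[b,\infty)$. On $[a,b]$ it is the quintic that makes $\kappa$ twice continuously differentiable. It satisfies
\begin{equation}
0\le\kappa(z)\le z,\qquad \rho\le\kappa'(z)\le\overline\kappa'\triangleq\max\kappa'<\infty.\label{kappa}
\end{equation}
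Along a trajectory, $\kappa'$ stands for $\kappa'(e\mT Pe)$. The choice $\rho=0$ produces a dead zone.

\head{Remark 1.} To check \eqref{kappa}, put $\tau=(z-a)/(b-a)$ and
\[
h(z)=\sum_{j=3}^5\Bigl(a+\frac j5(b-a)\Bigr)\binom5j\tau^j(1-\tau)^{5-j}.
\]
The same sum over $0\le j\le5$ equals $z$. Hence $0\le h\le z$ on $[a,b]$, $h$ has a triple zero at $a$, and $z-h$ has one at $b$. The quintic is therefore $\rho z+(1-\rho)h$. Also $h'\ge0$, because the Bernstein coefficients of $h$ are nondecreasing. Section \ref{sec:par} does not need this formula: it applies to every twice continuously differentiable transition with $\kappa'\ge0$.

\section{Symbiotic Control under Parametric Uncertainty}\label{sec:par}

\subsection{Control Architecture}

Fix positive gains $\alpha,\beta_1,\beta_2,\gamma_1$, let $\Bi\triangleq(B\mT B)^{-1}B\mT$, and abbreviate
\begin{equation}
q\triangleq\beta_1\kappa'B\mT Pe,\qquad y\triangleq q-\alpha\beta_2\uf.\label{qy}
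\end{equation}
The fixed-gain signal and the learning laws are
\begin{align}
\uf(t)&=-\alpha\Bi\bigl(x(t)-x_0\bigr)\nonumber\\
&\quad+\int_0^t\bigl[\alpha\Bi(\An x+\Bn r)-\beta_2^{-1}\hat\Lambda\mT q\bigr]\mathrm ds,\label{uf}\\
\dot{\hat W}&=\sigma y\mT,\qquad \dot{\hat\Lambda}=\gamma_1\beta_1^{-1}q\uf\mT,\label{laws}
\end{align}
with arbitrary $\hat W(0)$ and $\hat\Lambda(0)$. Differentiating \eqref{uf} gives
\begin{equation}
\dot u_{\mathrm f}=-\alpha v-\beta_2^{-1}\hat\Lambda\mT q,\quad\uf(0)=0.\label{udot}
\end{equation}
The closed loop is an ordinary differential equation in $(e,\uf,\hat W,\hat\Lambda)$ that is locally Lipschitz in the state and continuous in time.

\head{Remark 2.} Equations \eqref{uf} and \eqref{laws} are \cite[(26)--(29)]{YSY}, with $\gamma_1$ written for $\gamma$ and with $\hat\Lambda\mT q$ in place of $\hat\Lambda q$. Since $\Lambda$ is symmetric, one could equivalently transpose the learning law for $\hat\Lambda$. If neither is transposed, the last step of \cite[(38)]{YSY} leaves the term $2\uf\mT(\hat\Lambda\mT-\hat\Lambda)q$, and the learning law does not keep $\hat\Lambda$ symmetric.

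\subsection{System-Theoretical Analysis}

With $\tilde\Lambda\triangleq\hat\Lambda-\Lambda$, the energy of \cite{YSY} is $\V\triangleq\V_1+\V_2+\V_3+\V_4$, where
\begin{align*}
\V_1&\triangleq\beta_1\kappa(e\mT Pe),&\V_2&\triangleq\beta_2\|\uf\|^2,\\
\V_3&\triangleq\|\tilde W\Lambda^{1/2}\|_\F^2,&\V_4&\triangleq\beta_1\gamma_1^{-1}\|\tilde\Lambda\|_\F^2.
\end{align*}
We keep $\epsilon$ in the following balance so that it also serves Section \ref{sec:nonpar}.

\head{Lemma 1.} Along \eqref{plant}--\eqref{control}, \eqref{uf}, and \eqref{laws},
\begin{equation}
\dot\V=-\beta_1\kappa'e\mT Re-2\alpha\beta_2\uf\mT\Lambda\uf+2y\mT\Lambda\epsilon.\label{balance}
\end{equation}

\prf By \eqref{edot}, \eqref{udot}, and \eqref{laws}, with \eqref{res} used in the third line only,
\begin{align*}
\tfrac12\dot\V_1&=q\mT v-\tfrac12\beta_1\kappa'e\mT Re,\\
\tfrac12\dot\V_2&=(y-q)\mT v-q\mT\hat\Lambda\uf,\\
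\tfrac12\dot\V_3&=y\mT\Lambda\tilde W\mT\sigma=-y\mT v+y\mT\Lambda(\uf+\epsilon),\\
\tfrac12\dot\V_4&=q\mT\hat\Lambda\uf-q\mT\Lambda\uf.
\end{align*}
Add these lines. The terms containing $v$ or $\hat\Lambda$ cancel, and $y-q=-\alpha\beta_2\uf$. \done

The next result is \cite[Theorem 2]{YSY}, with the transpose of Remark 2.

\head{Theorem 1.} Let the uncertainty in \eqref{plant} be parametric, and let the controller be \eqref{control}, \eqref{uf}, and \eqref{laws}. For all positive gains, all $\rho\in[0,1)$, and all initial conditions, the trajectory $(e,\uf,\tilde W,\tilde\Lambda)$ exists and is bounded on $[0,\infty)$, and
\begin{equation}
\lim_{t\to\infty}\bigl(\kappa'(e\mT Pe)e,\ \uf\bigr)=(0,0).\label{limit}
\end{equation}

\prf Put $\xi\triangleq(\kappa'e,\uf)$. Since $\epsilon=0$ and $0\le\kappa'\le\overline\kappa'$, \eqref{balance} gives $\dot\V\le-c\|\xi\|^2$ for some $c>0$. The sublevel sets of $\V\ge0$ are bounded. Hence the trajectory is bounded, it exists for all time, and $\int_0^\infty\|\xi\|^2\mathrm dt\le\V(0)/c$.

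As $\xn$ and $r$ are bounded, so are $\sigma$ and $v$, and therefore so is $\dot\xi$ by \eqref{edot} and \eqref{udot}. It follows that
\[
\Bigl|\frac{\mathrm d}{\mathrm dt}\|\xi\|^3\Bigr|\le3\|\dot\xi\|\,\|\xi\|^2
\]
is integrable. Thus $\|\xi\|$ has a limit, which is zero because $\xi$ is square integrable. \done

When $\rho=0$, \eqref{limit} says nothing about $e$ inside the dead zone. Eliminating $v$ between \eqref{edot} and \eqref{udot} settles this as well.

\head{Corollary 1.} Under the conditions of Theorem 1, $e(t)\to0$. If also $e(0)=0$, then $\sup_{t\ge0}\|e(t)\|\le C/\alpha$ with $C$ independent of $\alpha$.

\prf The signal $\zeta\triangleq e+\alpha^{-1}B\uf$ satisfies $\zeta(0)=e(0)$ and
\begin{equation}
\dot\zeta=\An\zeta-\alpha^{-1}\bigl(\An B\uf+\beta_2^{-1}B\hat\Lambda\mT q\bigr).\label{filter}
\end{equation}
The expression in parentheses tends to zero by Theorem 1. Since $\An$ is Hurwitz, $\zeta\to0$, and so $e\to0$. Moreover, $\V\le\V(0)$ bounds both that expression and $\uf$ independently of $\alpha$. Variation of constants in \eqref{filter} gives the second claim. \done

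\section{Symbiotic Control under Nonparametric Uncertainty}\label{sec:nonpar}

\subsection{Control Architecture}

We retain \eqref{control} and \eqref{uf}. As in \cite[(39), (40)]{YSY}, the learning laws acquire leakage parameters $\beta_3,\gamma_2>0$:
\begin{equation}
\dot{\hat W}=\sigma y\mT-\beta_3\hat W,\qquad\dot{\hat\Lambda}=\gamma_1\beta_1^{-1}q\uf\mT-\gamma_2\hat\Lambda.\label{leak}
\end{equation}

\subsection{System-Theoretical Analysis}

For any $d_1\in(0,\lmin(R))$ and $d_2,d_3,d_4\in(0,2)$, define the rates
\begin{align*}
k_1&\triangleq\rho\bigl(\lmin(R)-d_1\bigr)/\lmax(P),&k_2&\triangleq(2-d_2)\alpha\lmin(\Lambda),\\
k_3&\triangleq(2-d_3)\beta_3,&k_4&\triangleq(2-d_4)\gamma_2,
\end{align*}
their minimum $k$, and the constants
\begin{align}
l_5&\triangleq\frac{\beta_1\overline\kappa'}{d_1}\|P\|^2\|B\|^2\|\Lambda\|^2\overline\epsilon^2+\frac{\alpha\beta_2}{d_2}\|\Lambda\|\overline\epsilon^2\nonumber\\
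&\quad+\frac{\beta_3}{d_3}\lmax(\Lambda)\|W\|_\F^2+\frac{\beta_1\gamma_2}{\gamma_1d_4}\|\Lambda\|_\F^2,\label{l5}\\
\V^\star&\triangleq l_5\Bigl(\frac1{k_1}+\frac1{k_2}+\frac{\lmax(\Lambda)}{\lmin(\Lambda)k_3}+\frac1{k_4}\Bigr)\ge\frac{l_5}k.\label{vstar}
\end{align}

\head{Theorem 2.} Let the uncertainty in \eqref{plant} be nonparametric, let the controller be \eqref{control}, \eqref{uf}, and \eqref{leak}, and let $\rho>0$. For as long as $x$ stays in $\D$,
\begin{equation}
\V(t)\le\mathrm e^{-kt}\V(0)+(1-\mathrm e^{-kt})\frac{l_5}k\le\max\{\V(0),\V^\star\}.\label{bound}
\end{equation}
If $e$, $\hat W$, and $\hat\Lambda$ start at zero, the last expression equals $\V^\star$.

\prf Leakage adds one term to each of $\dot\V_3$ and $\dot\V_4$ in the proof of Lemma 1. Hence \eqref{balance} becomes
\begin{align}
\dot\V={}&-\beta_1\kappa'\bigl(e\mT Re-2e\mT PB\Lambda\epsilon\bigr)\nonumber\\
&-2\alpha\beta_2\bigl\langle\Lambda^{1/2}\uf,\ \Lambda^{1/2}\uf+\Lambda^{1/2}\epsilon\bigr\rangle\nonumber\\
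&-2\beta_3\bigl\langle\tilde W\Lambda^{1/2},\ \tilde W\Lambda^{1/2}+W\Lambda^{1/2}\bigr\rangle\nonumber\\
&-2\beta_1\gamma_1^{-1}\gamma_2\bigl\langle\tilde\Lambda,\ \tilde\Lambda+\Lambda\bigr\rangle.\label{balance2}
\end{align}
Apply $2|\langle X,Y\rangle|\le d_i\|X\|_\F^2+d_i^{-1}\|Y\|_\F^2$ to the cross term in line $i$, using \eqref{kappa} when $i=1$. That line is then at most $-k_i\V_i$ plus the $i$th term of \eqref{l5}. Therefore $\dot\V\le-k\V+l_5$, which integrates to \eqref{bound}.

For the zero initialization, $d_i(2-d_i)\le1$ gives
\[
\V(0)\le\frac{\lmax(\Lambda)\|W\|_\F^2}{d_3(2-d_3)}+\frac{\beta_1\gamma_1^{-1}\|\Lambda\|_\F^2}{d_4(2-d_4)}\le\frac{l_5}k\le\V^\star,
\]
which proves the last claim. \done

\head{Remark 3.} The definition of $\V^\star$ is \cite[(44)]{YSY} with its constants $l_1,\dots,l_4$ written out. Apart from the transpose, Theorem 2 amends \cite[Theorem 3]{YSY} in three places. The bound includes $\V(0)$, which is redundant for the zero initialization suggested there. The last term of $l_5$ has $\|\Lambda\|_\F^2$ in place of $\lmax^2(\Lambda)$, which is the same for one input. The first term of $l_5$ has the factor $\overline\kappa'$, which is defined in that theorem and appears in its proof but is missing from its formula for $l_5$. We make no claim about the untransposed controller with leakage when $m\ge2$.

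\head{Remark 4.} Boundedness does not require $\rho>0$ or a quintic transition. Any transition allowed in Remark 1 satisfies $\kappa(z)\le z\kappa'(z)+b$. The same proof therefore gives the first inequality in \eqref{bound} with $k_1$ replaced by $k_1'\triangleq(\lmin(R)-d_1)/\lmax(P)$ and $l_5$ by $l_5+k_1'\beta_1b$.

\smallskip
For large $\alpha$, the condition on $x$ can be replaced by one on the nominal state.

\head{Corollary 2.} In the setting of Theorem 2, suppose that $e(0)=0$ and that, for some $\eta>0$, the set $\D$ contains the ball of radius $\eta$ about $\xn(t)$ for every $t\ge0$. Then, for all sufficiently large $\alpha$, the solution exists with $x\in\D$ for all time, and $\sup_{t\ge0}\|e(t)\|\le C\alpha^{-1/2}$ with $C$ independent of $\alpha$.

\prf For $\alpha\ge1$ we have $1/k=O(1)$ and $l_5=O(\alpha)$. While $x\in\D$, \eqref{bound} thus bounds $\uf$ and $\hat\Lambda$ by $O(\alpha^{1/2})$, uniformly in time. Put $E(t)\triangleq\max_{[0,t]}\|e\|$. Since $\|q\|\le\beta_1\overline\kappa'\|PB\|\|e\|$, variation of constants in \eqref{filter} gives $E(t)\le C_0\alpha^{-1/2}(1+E(t))$, with $C_0$ independent of $\alpha$ and $t$. For large $\alpha$ this implies $E(t)\le2C_0\alpha^{-1/2}<\eta$. So $x$ cannot reach the boundary of $\D$, and \eqref{bound} excludes finite escape. \done

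\section{Illustrative Counterexamples}\label{sec:ex}

Both subsections use $n=m$, $A=-I$, $B=\Lambda=K_2=I$, $K_1=0$, $R=2I$, and $W_\delta=0$. Thus $P=I$ and $W=0$.

\subsection{Parametric Uncertainty Example}\label{ex:par}

We show that Theorem 1 fails when \eqref{uf} contains $\hat\Lambda q$, as printed in \cite{YSY}. Let $m=2$, $\sigma_\delta\equiv0$, $\rho=1/2$, and $x_0=\xn(0)=0$, and set all gains to one. Take
\[
\hat\Lambda(0)=I+7J,\qquad J\triangleq\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
Put $w\triangleq\hat W\mT\sigma$, where $\sigma=[0,r\mT]\mT$. Choose $r(0)$ and $\hat W(0)$ with $\|\hat W(0)\|_\F=1$ and $w_0\triangleq w(0)\neq0$. The printed controller gives \eqref{laws} together with
\begin{equation}
\dot e=-e+\uf-w,\qquad\dot u_{\mathrm f}=-\uf+w-\kappa'\hat\Lambda e.\label{bad}
\end{equation}

Since $\frac{\mathrm d}{\mathrm dt}\tr(\tilde\Lambda^2)=2\uf\mT\tilde\Lambda q$, the cancellation in Lemma 1 now holds for the indefinite function $\mathcal U\triangleq\V_1+\V_2+\V_3+\tr(\tilde\Lambda^2)$. That is, $\dot{\mathcal U}=-2\kappa'\|e\|^2-2\|\uf\|^2$, and so
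\begin{equation}
\tr(\tilde\Lambda^2)\le\mathcal U(0)=-97.\label{trace}
\end{equation}
Consequently $\hat\Lambda$ never has a real eigenvector, and the quadratic form $p\mapsto p\mT J\hat\Lambda p$ never vanishes at $p\ne0$. It starts as $-7\|p\|^2$, so it stays negative definite.

Let $L\triangleq e\mT J\uf=e\mT J(e+\uf)$, and hold $r$ constant at first. By \eqref{bad},
\begin{align*}
e&=-w_0t+O(t^2),\\
e+\uf&=\tfrac12\bigl(I+\tfrac12\hat\Lambda(0)\bigr)w_0t^2+O(t^3).
\end{align*}
Hence $L=\frac74\|w_0\|^2t^3+O(t^4)$ is positive at some small $t_0>0$. Bring $r$ linearly to zero on $[t_0,t_1]$ and keep it there. The vector field is locally bounded uniformly in $t_1$, so we can choose $t_1>t_0$ with $L(t_1)>0$. From then on $w=0$ and $\dot L=-2L-\kappa'e\mT J\hat\Lambda e\ge-2L$. Therefore
\begin{equation}
L(t)\ge L(t_1)\mathrm e^{-2(t-t_1)}>0.\label{lower}
\end{equation}

Suppose that the trajectory is bounded. Then it exists for all time and $\mathcal U$ is bounded below. As in Theorem 1, $e$ and $\uf$ are square integrable and tend to zero. By \eqref{laws}, $\hat\Lambda$ has a limit $\hat\Lambda_\infty$, whose eigenvalues $\mu_1\pm\mathrm i\mu_2$ are nonreal by \eqref{trace}. For $t\ge t_1$, \eqref{bad} is a linear system in $(e,\uf)$ whose coefficient matrix tends to
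\[
H\triangleq\begin{bmatrix}-I&I\\-\frac12\hat\Lambda_\infty&-I\end{bmatrix}.
\]
Write $-\frac12(\mu_1+\mathrm i\mu_2)=(\nu_1+\mathrm i\nu_2)^2$ with $\nu_1\ge0$. The eigenvalues of $H$ have real parts $-1\pm\nu_1$. If $\nu_1\le1$, then $\mu_2^2=16\nu_1^2\nu_2^2\le16\nu_2^2\le8\mu_1+16$, and
\begin{align*}
\tr\bigl((\hat\Lambda_\infty-I)^2\bigr)&=2(\mu_1-1)^2-2\mu_2^2\\
&\ge2(\mu_1-5)^2-80,
\end{align*}
contrary to \eqref{trace}. So each real part is positive or less than $-2$.

We now use Perron's theorem \cite[Chapter IV]{Coppel}: if $H(t)$ is continuous and tends to $H$, then for every nonzero solution of $\dot p=H(t)p$, the limit of $t^{-1}\log\|p(t)\|$ exists and is the real part of an eigenvalue of $H$. For the bounded nonzero solution $(e,\uf)$, this limit must be less than $-2$. Then $L=O(\mathrm e^{-4t})$, contradicting \eqref{lower}. The trajectory is therefore unbounded.

\subsection{Nonparametric Uncertainty Example}\label{ex:nonpar}

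None of the three amendments in Remark 3 can be dropped from Theorem 2. Let $r=0$, $\xn(0)=0$, and $\hat\Lambda(0)=I$, take any basis $\sigma_\delta$, and let $\D$ be the closed ball of radius $2$ about the origin.

First, $\V^\star$ does not depend on $\hat W(0)$, whereas $\V(0)\ge\|\hat W(0)\|_\F^2$. So the initial energy is needed.

Second, let $\delta\equiv0$, $x_0=0$, and $\hat W(0)=0$, and fix $\overline\epsilon>0$. Then $e$, $\uf$, and $\hat W$ stay zero, and $\V(t)=\beta_1\gamma_1^{-1}m(1-\mathrm e^{-\gamma_2t})^2$. With $\lmax^2(\Lambda)$ in place of $\|\Lambda\|_\F^2$, the bound would be independent of $m$ and would fail for large $m$.

Third, let $m=1$, $\delta=\epsilon\equiv2$, and $x_0=1$, so that $e(0)=1$. Without the factor $\overline\kappa'$, the constant $\V^\star$ would be independent of $a$ and $b$. Fix $\hat W(0)$ with $\|\hat W(0)\|_\F^2$ above that constant. By \eqref{balance2}, $\dot\V(0)=2\beta_1\kappa'(1)-2\beta_3\|\hat W(0)\|_\F^2$. The formula in Remark 1 shows that $\kappa'(1)\to\infty$ as $[a,b]$ shrinks symmetrically to $1$. For a narrow transition, $\V$ thus rises above $\V(0)$ and violates the bound.

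\section{Conclusion}\label{sec:con}

Keeping the residual input as one signal reduces the stability analysis of symbiotic control, with the estimate $\hat\Lambda$ transposed, to a four-line energy balance. Integrating this balance proves the parametric theorem. Adding leakage proves the corrected nonparametric bound while the state remains in the approximation domain. Eliminating the same signal gives convergence of the parametric tracking error in the presence of a dead zone and, under the conditions of Corollaries 1 and 2, error bounds that decrease with the fixed-gain parameter.

\begin{thebibliography}{11}

\bibitem{YSY} T. Yucelen, S. B. Sarsilmaz, and E. Yildirim, ``Symbiotic control of uncertain dynamical systems: Harnessing synergy between fixed-gain control and adaptive learning architectures,'' arXiv:2403.19139, March 2024. Journal version: \emph{IEEE Trans. Autom. Control}, pp. 6206--6213, 2025, doi:10.1109/TAC.2025.3554915.

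\bibitem{YJ} T. Yucelen and E. Johnson, ``A new command governor architecture for transient response shaping,'' \emph{Int. J. Adapt. Control Signal Process.}, vol. 27, no. 12, pp. 1065--1085, 2013.

\bibitem{GY} B. Gruenwald and T. Yucelen, ``On transient performance improvement of adaptive control architectures,'' \emph{Int. J. Control}, vol. 88, no. 11, pp. 2305--2315, 2015.

\bibitem{GYM} B. Gruenwald, T. Yucelen, and J. Muse, ``Direct uncertainty minimization framework for system performance improvement in model reference adaptive control,'' \emph{Machines}, vol. 5, no. 1, 2017.

\bibitem{YYH} E. Yildirim, T. Yucelen, and J. T. Hrynuk, ``Regulating stability margins in symbiotic control: A low-pass filter approach,'' arXiv:2411.09881, 2024.

\bibitem{Popov} V. M. Popov, \emph{Hyperstability of Control Systems}. Springer, 1973.

\bibitem{Patil} O. S. Patil, ``Adaptive control as an information gradient flow: Excitation, constraints, energy, and stochastic learning,'' arXiv:2610.04822, 2026.

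\bibitem{Tao} G. Tao, ``A simple alternative to the Barb\u{a}lat lemma,'' \emph{IEEE Trans. Autom. Control}, vol. 42, no. 5, p. 698, 1997.

\bibitem{FW} B. Farkas and S.-A. Wegner, ``Variations on Barb\u{a}lat's lemma,'' arXiv:1411.1611, 2014.

\bibitem{KKO} P. Kokotovi\'c, H. K. Khalil, and J. O'Reilly, \emph{Singular Perturbation Methods in Control: Analysis and Design}. Academic Press, 1986.

\bibitem{Coppel} W. A. Coppel, \emph{Stability and Asymptotic Behavior of Differential Equations}. D. C. Heath, 1965.

\end{thebibliography}
\end{document}
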